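# Optimal Error Reduction for Approximate Bilinear Computation of Matrix Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malik and Becker showed that an approximately correct bilinear formula for matrix multiplication can be made unbiased, so that averaging $m$ runs divides its mean squared error by $m$. We show that $m$ runs can instead divide the error by $m^{4/3-o(1)}$. The best factor for linear schemes of moderate norm is $m^{3/\omega_a+o(1)}$, where $\omega_a\le\omega$ is the exponent of matrix multiplication with vanishing relative error. The proof rests on an analogue of Schönhage's partial matrix multiplication theorem for arbitrary errors: any $n\times n$ formula with $R$ products and Frobenius error $\tau<\sqrt{n^3-1}$ gives $\omega_a\le 3\log R/\log(n^3-\tau^2)$.

## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$ with $n\ge2$, and consider a bilinear formula with $R$ products,

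$$f(A,B)=\sum_{r=1}^R\langle U_r,A\rangle\langle V_r,B\rangle W_r .$$

It is described by the 6-way tensor $Y$ for which

$$\operatorname{tr}(f(A,B)C)=\sum y_{ii'jj'kk'}\,a_{ij}b_{j'k}c_{k'i'} .$$

Let $\mathcal T_n$ be the space of such tensors. The *rank* of $Y$ is the least possible $R$. The exact product has the tensor $X=X_n=(\delta_{ii'}\delta_{jj'}\delta_{kk'})$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm, so $\|X\|^2=n^3$. Logarithms are to base 2.

Following Malik and Becker [12], we call $f$ an *approximate bilinear computation*, or $(n,\tau)$-ABC, if $\|Y-X\|\le\tau$. We refer to $\|Y-X\|^2$ as the *squared error*. It bounds $\|f(A,B)-AB\|^2$ for all inputs of unit norm [12, Proposition 4]. It also equals $\mathbb E\|f(A,B)-AB\|^2$ when the input entries are independent with mean 0 and variance 1.

Put $1-\kappa=\langle X,Y\rangle/n^3$ and suppose $\kappa\ne1$. Malik and Becker prove that

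$$\hat f(A,B)=(1-\kappa)^{-1}M_1^\top f(M_1AM_2^\top,\,M_2BM_3^\top)M_3\tag{1}$$

has expectation $AB$ when the $M_t$ are independent random signed permutation matrices. In their experiments they average $m$ independent copies of (1), which divides the mean squared error by $m$. We ask whether this is the best use of $m$ calls to $f$.

**Definition 1 (Scheme).** A *restriction* of $Y$ is a tensor $(\alpha\otimes\beta\otimes\gamma)Y$, where the linear maps $\alpha,\beta,\gamma$ act on the indices $(i,j)$, $(j',k)$ and $(k',i')$, respectively. An *$m$-call scheme* is an operator

$$\Phi=\sum_{r=1}^m\alpha_r\otimes\beta_r\otimes\gamma_r$$

on $\mathcal T_n$. A *sandwich* is the one-call scheme in (1), without the scalar factor and with arbitrary orthogonal $M_t$. An *average* is a linear combination of sandwiches.

Thus $\Phi Y$ is computed by evaluating $f$ at $m$ linear images of the inputs and adding linear images of the results. A random scheme is *unbiased* for $Y$ if $\mathbb E[\Phi Y]=X$. The answer to our question involves the following exponent.

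**Definition 2 (Approximate exponent).** Let $\omega_a$ be the infimum of all $\nu$ for which there are tensors $Y_N\in\mathcal T_N$ of rank $O(N^\nu)$ with $\|Y_N-X_N\|=o(\|X_N\|)$.

We have $2\le\omega_a\le\omega\le9/4$, where $\omega$ is the usual matrix multiplication exponent. The first inequality follows from (4) below. The last is proved in [13] over $\mathbb C$, and the exponent over $\mathbb R$ is the same.

Our results are as follows.

- **Averaging can be beaten.** Let $n\ge m$. Every $(n,\tau)$-ABC with $\tau\le\sqrt n/250$ has an unbiased $m$-call scheme with mean squared error at most $\tau^2m^{-3/\omega_a+o(1)}\le\tau^2m^{-4/3+o(1)}$. With $O(m\log n)$ calls, this extends to all $\tau\le\|X\|/4$ (Proposition 11).
- **The rate is optimal.** For large $n$, the exponent $3/\omega_a$ cannot be improved by schemes whose maps have spectral norm at most $n^{1/4}$, even if they are tailored to $f$. Averages in this class cannot beat the rate $1/m$, however their samples are correlated (Proposition 12).
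- **One ABC bounds the exponent.** An $(n,\tau)$-ABC with $R$ products and $\tau^2<n^3-1$ gives unbiased algorithms with vanishing relative error and exponent $3\log R/\log(n^3-\tau^2)$ (Proposition 9).
- **Exact correction is governed by $\omega$.** The least number of calls in a scheme that makes every ABC with $\kappa=0$ exact is the rank of $X_{n^2}$. An average needs at least $n^6$ calls (Proposition 13).

We work in exact real arithmetic and count calls or products. As in [12], the matrix entries may be large blocks, and the linear maps are then a lower order cost.

### 1.1 Related work

Schönhage [14] proved that $\omega\le3\log R/\log h$ if a product of partially filled matrices, having $h$ terms, has rank $R$. Vrana [18] allowed an arbitrary set of $h$ terms and obtained the same bound for the support rank exponent. Karppa and Kaski [9] randomized a formula that computes seven of the eight terms of a $2\times2$ product with six multiplications, and reached exponent $2.778$ for Boolean products. Harris [6] improved this to $3\log6/\log7<2.763$ by sampling a larger instance, and also treated real approximate products.

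In those results the formula omits or reweights correct terms. Proposition 9 also allows arbitrary incorrect terms, and its conclusion concerns $\omega_a$. We borrow from this line of work the plan of compressing a Kronecker power by random maps. The new steps are the regularization in Proposition 7 and the exact correction on the support in Proposition 8.

Alman and Zhang [1] allow incorrect terms, and use such tensors to solve the light bulb problem. The square of their *efficacy* is what we call the yield, after an optimal rescaling of the outputs. Proposition 9 shows that these tensors give approximate matrix multiplication itself, and that the infimum of their ratio $\log(\text{rank})/\log(\text{efficacy})$ is exactly $2\omega_a/3$. Uffenheimer and Weinstein [17] obtain a superlinear speed–accuracy trade-off by applying an exact fast algorithm to a sketch. In our setting, the only multiplication available is the faulty one.

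The estimator in Proposition 3 is a multisample U-statistic, also called a product-form estimator [11], and its variance is computed by Hoeffding's method [8]. Evaluating sums over triangles by fast matrix multiplication is a familiar device; see e.g. [10]. Self-correction of matrix multiplication has been studied when a fraction of the inputs or output entries is handled exactly [3, 7]. An ABC may be wrong in every entry on almost every input. We know of no earlier rate better than $1/m$ for general ABCs.

## 2 Error reduction for approximate bilinear computation

Section 2.1 gives a simple scheme that beats averaging on most of the error, and Section 2.2 removes the rest. Section 2.3 proves the bound on $\omega_a$, which Section 2.4 uses to find the optimal rate.

We group the six indices in two ways. Restrictions act on the three *arguments* $(i,j)$, $(j',k)$, $(k',i')$. The three *pairs* are $(i,i')$, $(j,j')$, $(k,k')$. Grouping by pairs identifies $\mathcal T_n$ with $(\mathbb R^{n\times n})^{\otimes3}$. Then $X$ is a product of three identity matrices, and a sandwich conjugates each pair by an orthogonal matrix.

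For a set $J$ of indices, $T_{(J)}$ is the unfolding of $T$ with rows indexed by $J$. We write $T_{(A)},T_{(B)},T_{(C)}$ for the three argument unfoldings. Note that $X_{(A)}X_{(A)}^\top=nI$.

### 2.1 Seven calls in place of eight

Let $P_t$ act on pair $t$ by $M\mapsto(\operatorname{tr}M/n)I$. These are commuting orthogonal projections. Each $P_t$ is the expectation of conjugation by a uniform signed permutation matrix, or by a Haar orthogonal matrix. For $S\subseteq\{1,2,3\}$, put

$$Y_S=\prod_{t\in S}(I-P_t)\prod_{t\notin S}P_t\,Y,\qquad Q=(I-P_1)(I-P_2)(I-P_3).$$

Then $Y_\emptyset=(1-\kappa)X$. We call $E$ *normal* if $QE=E$. Normal tensors account for $(n^2-1)^3$ of the $n^6$ dimensions.

**Proposition 3.** *Suppose $\kappa\ne1$ and $X_s$ has rank at most $m$. Draw independent uniform signed permutation matrices $M_{t,x}$ for $t\le3$ and $x\le s$. The mean of (1) over all $s^3$ triples $(M_{1,x},M_{2,y},M_{3,z})$ can be computed with $m$ calls. It is unbiased, and its mean squared error is*

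$$(1-\kappa)^{-2}\sum_{S\ne\emptyset}s^{-|S|}\|Y_S\|^2 .$$

*Proof.* Put $A_{xy}=M_{1,x}AM_{2,y}^\top$ and $B_{yz}=M_{2,y}BM_{3,z}^\top$. Let $u,v,w$ be the coefficients of an exact $s\times s$ formula with $m$ products. Its correctness uses only that the product of two entries is bilinear. Hence, for all $x$ and $z$,

$$\sum_yf(A_{xy},B_{yz})=\sum_{r=1}^mw_{xzr}\,f\Big(\sum_{x',y}u_{x'yr}A_{x'y},\ \sum_{y,z'}v_{yz'r}B_{yz'}\Big).$$

Multiplying by $M_{1,x}^\top$ and $M_{3,z}$ and summing gives the required mean, up to a scalar, from these $m$ calls.

The resulting tensor is $(1-\kappa)^{-1}D_1D_2D_3Y$, where $D_t$ is the mean of $s$ independent conjugations of pair $t$. The $D_t$ are independent and fix $X$. They satisfy $\mathbb E D_t=P_t$ and $\mathbb E[D_t^\top D_t]=P_t+(I-P_t)/s$, which gives both remaining claims. ∎

**Example 4.** Suppose $Y-X$ is normal with norm $\tau$, so that $\kappa=0$. With Strassen's formula, seven calls give mean squared error $\tau^2/8$, and $7^d$ calls give $\tau^2/8^d$.

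### 2.2 Calibration

The factor $(1-\kappa)^{-1}$ in (1) removes the component of the error along $X$. The next result removes every component that is not normal.

**Proposition 5.** *Let $Y$ be the tensor of an $(n,\tau)$-ABC.*

*(i) If $\tau\le\sqrt n/250$, there is a one-call scheme $\Psi$ such that $\Psi Y-X$ is normal with norm at most $2\tau$.*

*(ii) If $\tau\le n^{3/2}/4$, there is a scheme $\Psi$ with $O(\log n)$ calls such that $\Psi Y-X$ is normal with norm at most $8\tau$.*

*In both cases the maps have spectral norm $O(1)$.*

*Proof.* Let $|T|$ be $n^{-1/2}$ times the largest spectral norm of the three argument unfoldings of $T$. Then $|X|=1$, and

$$|(\alpha\otimes\beta\otimes\gamma)T|\le\|\alpha\|_2\|\beta\|_2\|\gamma\|_2\,|T| .$$

Since $P_t$ is an expectation of sandwiches, $|P_tT|\le|T|$.

Put $E=Y-X$. We prove (i) under the weaker hypothesis $|E|\le1/250$.

Direct calculation gives $P_3T=(\alpha\otimes I\otimes I)X$ with $\alpha=T_{(A)}X_{(A)}^\top/n$, so $\|\alpha\|_2\le|T|$. The same holds for $P_1$ and the second argument, and for $P_2$ and the third. For a triple $L$ of maps, write

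$$\partial L=L_1\otimes I\otimes I+I\otimes L_2\otimes I+I\otimes I\otimes L_3,\qquad \Gamma(L)=\bigotimes_t(I+L_t).$$

We have $I-Q=P_3+P_1(I-P_3)+P_2(I-P_1)(I-P_3)$. It follows that there is a triple $\Lambda(T)$, linear in $T$, with

$$\partial\Lambda(T)\,X=(I-Q)T,\qquad\|\Lambda_t(T)\|_2\le4|T| .$$

Each of the three summands of $\partial\Lambda(T)X$ is an orthogonal projection of $T$.

Let $\delta=1/25$ and $T(L)=\Gamma(L)Y-X-\partial L\,X$. If every $\|L_t\|_2\le\delta$, then

$$|T(L)|\le(1+\delta)^3/250+3\delta^2+\delta^3<\delta/4 .$$

By Brouwer's fixed point theorem, some such $L$ satisfies $L=-\Lambda(T)$ with $T=T(L)$. Then $\Gamma(L)Y-X=QT$ is normal. Each $L_t$, applied alone to $X$, gives a tensor of norm at most $\|T\|$. Therefore

$$\|T\|\le(1+\delta)^3\|E\|+(3\delta+\delta^2)\|T\|,$$

so $\|T\|\le2\|E\|$. This proves (i).

For (ii), let $\Pi_A$ project away from the left singular vectors of $E_{(A)}$ with singular value above $\sqrt n$. There are at most $\tau^2/n$ of them. Define $\Pi_B,\Pi_C$ likewise, and put $\Pi=\Pi_A\otimes\Pi_B\otimes\Pi_C$. Then $\|(I-\Pi)X\|^2\le3\tau^2$. Hence

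$$E_1=\Pi Y-X=\Pi E-(I-\Pi)X$$

satisfies $\|E_1\|\le2\tau$ and $|E_1|\le3$. The number $\kappa_1=-\langle X,E_1\rangle/n^3$ lies in $[-1/2,1/2]$. So

$$E_2=\frac{\Pi Y}{1-\kappa_1}-X=\frac{E_1+\kappa_1X}{1-\kappa_1}$$

is orthogonal to $X$, with $\|E_2\|\le4\tau$ and $|E_2|\le7$.

Let $E_3$ be the mean of $p$ independent Haar sandwiches of $E_2$. Each has expectation zero, and $\|E_3\|\le4\tau$ always. By the matrix Bernstein inequality [16, Theorem 6.1.1], the mean of $p\ge\log n$ independent centered $n^2\times n^4$ matrices of spectral norm at most $b$ has expected spectral norm $O(b\sqrt{\log n/p})$. So $|E_3|\le1/250$ for some outcome with $p=O(\log n)$. The tensor $X+E_3$ costs $p$ calls, and the first part of the proof applies to it. ∎

Propositions 3 and 5 already give mean squared error $\tau^2m^{-3/\omega+o(1)}$. To find the optimal rate, we need to know how strongly a tensor of rank $m$ can correlate with matrix multiplication.

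### 2.3 The exponent of an approximate bilinear computation

**Definition 6 (Yield).** The *yield* of a nonzero $Y\in\mathcal T_n$ is $h(Y)=\langle X,Y\rangle^2/\|Y\|^2$.

The squared distance from $X$ to the line through $Y$ is $n^3-h(Y)$. So an $(n,\tau)$-ABC has yield at least $n^3-\tau^2$. A partial matrix product with $h$ terms has yield $h$.

Rearrange the entries $\alpha_{(i,j),(\tilde\imath,\tilde\jmath)}$ of a map into a matrix $\tilde\alpha$ with rows $(i,\tilde\imath)$ and columns $(j,\tilde\jmath)$. Then

$$\langle X,(\alpha\otimes\beta\otimes\gamma)X\rangle=\operatorname{tr}(\tilde\alpha\tilde\beta\tilde\gamma)\le\|\alpha\|\|\beta\|\|\gamma\| .\tag{2}$$

For orthogonal projections of ranks $r_A,r_B,r_C$, this gives

$$\|(\Pi_A\otimes\Pi_B\otimes\Pi_C)X\|\le(r_Ar_Br_C)^{1/4}.\tag{3}$$

Projecting onto the column spaces of the argument unfoldings of $Y$ shows that

$$h(Y)\le(\operatorname{rank}Y)^{3/2}.\tag{4}$$

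Our aim is to turn three copies of a tensor of yield $h$ into an approximate product of matrices of size about $h$. The variance of a random compression depends on partial traces, so we control these first. Let $Z^S$ be the partial trace of $Z$ over the pairs outside $S$. In particular, $Z^\emptyset=\langle X,Z\rangle$.

**Proposition 7.** *Let $Y\in\mathcal T_n$ have rank at most $R$ and yield at least $h$. Put $\ell=\lceil2\log n\rceil$, and let $N$ be a positive integer with*

$$N\le h/(2^{11}\ell^{48}).\tag{5}$$

*Then some $W\in\mathcal T_{n^3}$ of rank at most $R^3$ has $W^\emptyset=1$ and $\|W^S\|^2\le N^{-|S|}$ for every $S$.*

*Proof.* Let $H\in[h,n^3]$ be the supremum of the yields of the nonzero restrictions of $Y$. Choose a restriction $Z_0$ with $\|Z_0\|=1$ and $\langle X,Z_0\rangle\ge\sqrt H/2$. Write $G_J(Z)=Z_{(J)}Z_{(J)}^\top$. We apply six orthogonal projections, acting in order on the index sets

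$$J_1=\{i\},\quad J_2=\{j'\},\quad J_3=\{k'\},\quad J_4=\{i,j\},\quad J_5=\{j',k\},\quad J_6=\{k',i'\}.$$

Each set lies within one argument, so each step is a restriction.

At step $t$, the matrix $G_{J_t}(Z_{t-1})$ has trace at most 1 and size at most $n^2$. Divide its eigenvalues among the $\ell$ intervals

$$(2^{-p},2^{1-p}]\quad(1\le p<\ell),\qquad[0,2^{1-\ell}] .$$

If an interval contains $r$ eigenvalues, they are all at most $2/r$. The corresponding spectral projections sum to the identity. So one of them, $\Pi_t$ of rank $r_t$, gives a tensor $Z_t=\Pi_tZ_{t-1}$ with

$$\langle X,Z_t\rangle\ge\langle X,Z_{t-1}\rangle/\ell,\qquad\|G_{J_t}(Z_t)\|_2\le2/r_t .$$

A later step $u$ can only decrease $G_{J_t}$ in the semidefinite order. Indeed, if $J_u$ is disjoint from $J_t$, the unfolding is multiplied on the right by an orthogonal projection. Otherwise $J_t\subset J_u$. Then $G_{J_t}$ is a partial trace of $G_{J_u}$, and $\Pi_uG_{J_u}\Pi_u\preceq G_{J_u}$ because $\Pi_u$ is a spectral projection.

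Thus $Z=Z_6$ satisfies $\|Z\|\le1$ and

$$\langle X,Z\rangle\ge\lambda:=\frac{\sqrt H}{2\ell^6},\qquad\|Z_{(J_t)}\|_2^2\le\frac2{r_t}\quad(1\le t\le6).$$

The first three projections act on different pairs, so $\|\Pi_1\Pi_2\Pi_3X\|^2=r_1r_2r_3$. The last three are covered by (3). Applying Cauchy–Schwarz to $\langle X,Z_3\rangle$ and $\langle X,Z_6\rangle$ gives

$$r_1r_2r_3\ge\lambda^2,\qquad r_4r_5r_6\ge\lambda^4 .\tag{6}$$

We now use the maximality of $H$. Let $S$ be the set of pairs that meet $J_t$. The matrix $\rho=Z_{(J_t)}X_{(J_t)}^\top$ has the same entries as $Z^S$. The tensor $Z'$ with unfolding $\rho^\top Z_{(J_t)}$ is a restriction of $Y$. Hence

$$\|\rho\|^2=\langle X,Z'\rangle\le\sqrt H\,\|Z'\|\le\sqrt H\,\|\rho\|\,\|Z_{(J_t)}\|_2 ,$$

and so $\|Z^S\|^2\le2H/r_t$.

Put $q_S=\|Z^S\|^2/\langle X,Z\rangle^2$ and $\mu=H/\lambda^2=4\ell^{12}$. Condition (5) implies $8\mu^4/H\le1/N$. By (6),

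$$q_1q_2q_3\le\frac{8\mu^4}H\le\frac1N,\qquad q_{12}q_{23}q_{13}\le\frac{8\mu^5}{H^2}\le\frac1{N^2},\qquad q_{123}^3\le\frac{\mu^3}{H^3}\le\frac1{N^3}.$$

A cyclic shift of the arguments preserves $X$ and rank, and it permutes the pairs cyclically up to transposition. Let $W$ be the Kronecker product of the three cyclic shifts of $Z/\langle X,Z\rangle$. Partial traces commute with Kronecker products. So $W^\emptyset=1$, and the three products above are the values of $\|W^S\|^2$ for $|S|=1,2,3$. ∎

We next compress $W$, in such a way that every correct term has coefficient exactly 1.

**Proposition 8.** *Under the hypotheses of Proposition 7, there is $K\in\mathcal T_N$ of rank at most $R^3+N$ with*

$$K_{iijjkk}=1\ \text{ for all }i,j,k,\qquad\|K\|^2\le100N^3 .\tag{7}$$

*Proof.* Take $W$ from Proposition 7. A sandwich preserves $W^\emptyset$ and every $\|W^S\|$. We may therefore assume that the three matrices $W^{\{t\}}$ have diagonal symmetric parts.

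Draw $3N$ independent Rademacher vectors $\xi_i,\eta_j,\zeta_k\in\mathbb R^{n^3}$. Grouping by pairs, define $F\in\mathcal T_N$ by

$$F_{ii'jj'kk'}=\langle W,\ \xi_i\xi_{i'}^\top\otimes\eta_j\eta_{j'}^\top\otimes\zeta_k\zeta_{k'}^\top\rangle .$$

This applies a linear map to each index of $W$, so $F$ has rank at most $R^3$. For any matrix $M$ and any $i\ne i'$,

$$\mathbb E\langle M,\xi_i\xi_{i'}^\top\rangle^2=\|M\|^2,\qquad\mathbb E\langle M,\xi_i\xi_i^\top-I\rangle^2\le2\|M\|^2 .\tag{8}$$

Consequently,

$$\sum_{i,i'}\mathbb E\langle M,\xi_i\xi_{i'}^\top\rangle^2\le N(\operatorname{tr}M)^2+2N^2\|M\|^2 .$$

Inequalities between positive semidefinite quadratic forms are preserved by tensor products. Since the three pairs use independent vectors,

$$\mathbb E\|F\|^2\le\sum_SN^{3-|S|}(2N^2)^{|S|}\|W^S\|^2\le27N^3 .$$

Now put $e_{ijk}=F_{iijjkk}-1$. Write $\xi_i\xi_i^\top=I+(\xi_i\xi_i^\top-I)$, and do the same for the other pairs. This expands $e_{ijk}$ into uncorrelated terms indexed by the nonempty sets $S$. The terms with $|S|=1$ vanish, because $\xi_i\xi_i^\top-I$ is symmetric with zero diagonal. By (8),

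$$\mathbb E\,e_{ijk}^2\le\sum_{|S|\ge2}2^{|S|}\|W^S\|^2\le20/N^2 .$$

Define $D_{ii'jj'kk'}=e_{ijk}\delta_{kk'}$. Its trilinear form is

$$\sum_k\Big(\sum_{i,j}e_{ijk}a_{ij}\Big)\Big(\sum_{j'}b_{j'k}\Big)\Big(\sum_{i'}c_{ki'}\Big),$$

so its rank is at most $N$. Also $\mathbb E\|D\|^2\le N^5\cdot20/N^2=20N^3$. The tensor $K=F-D$ has $K_{iijjkk}=1$ and $\mathbb E\|K\|^2\le2(27+20)N^3$. Some outcome therefore satisfies (7). ∎

Taking Kronecker powers makes the logarithmic loss in (5) harmless.

**Proposition 9.** *Let $Y$ have rank at most $R$ and yield at least $h>1$, and put $\nu=3\log R/\log h$. For an $(n,\tau)$-ABC with $\tau^2<n^3-1$, one may take $h=n^3-\tau^2$. There is a constant $C=C(n,R,h)$ such that the following hold for all $N\ge2$ and $0<\varepsilon\le1$.*

*(i) Some $K\in\mathcal T_N$ of rank at most $CN^\nu(\log N)^C$ satisfies (7).*

*(ii) Some random $\hat Y\in\mathcal T_N$ of rank at most $C\varepsilon^{-2}N^\nu(\log N)^C$ has $\mathbb E\hat Y=X_N$ and $\mathbb E\|\hat Y-X_N\|^2\le\varepsilon^2N^3$.*

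*Moreover, $\omega_a$ is the infimum of $\nu$ over all such $Y,R,h$. In particular, every nonzero tensor satisfies*

$$h(Y)\le(\operatorname{rank}Y)^{3/\omega_a}.\tag{9}$$

*Proof.* The $d$th Kronecker power of $Y$ lies in $\mathcal T_{n^d}$. It has rank at most $R^d$ and yield at least $h^d$. Let $d$ be the least positive integer with

$$N\le h^d/(2^{11}\lceil2d\log n\rceil^{48}) .$$

Then $d=O(\log N)$, and minimality gives $h^d=O(N(\log N)^{48})$. By (4), $N\le R^{3d}$. Proposition 8 therefore gives $K$ of rank at most $2R^{3d}=2h^{\nu d}$, which proves (i).

Sandwich $K$ by independent diagonal matrices of random signs. This fixes the entries $K_{iijjkk}$ and gives every other entry expectation zero. The mean of $\lceil100/\varepsilon^2\rceil$ independent copies proves (ii).

Taking $\varepsilon=1/\log N$ and fixing an outcome shows that $\omega_a\le\nu$. Conversely, the tensors in Definition 2 have yield $(1-o(1))N^3$, so they give values of $\nu$ arbitrarily close to $\omega_a$. Finally, (9) restates $\omega_a\le\nu$ when $h(Y)>1$, and it is trivial otherwise. ∎

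The same exponent can be reached when all arithmetic operations are counted. Given $\delta>0$, fix $N_0$ so large that the tensor $K\in\mathcal T_{N_0}$ in (i) has a formula with $R_0>N_0^2$ products and $100R_0\le N_0^{\nu+\delta}$. Apply it recursively to depth $d=\lceil\log N/\log N_0\rceil$, padding the inputs with zeros. This costs $O(R_0^d)$ operations. The resulting tensor equals 1 on the support of $X_N$ and has squared norm $O(100^dN^3)$. Averaging $O(100^dN^\delta)$ sign randomizations gives an unbiased algorithm with $O(N^{\nu+2\delta})$ operations and relative mean squared error $N^{-\delta}$.

**Example 10.** Suppose $h(Y)=h$. At depth $d$, the recursive algorithm of [12] has relative mean squared error $(n^3/h)^d-1$. Averaging this away gives the exponent $\log(Rn^3/h)/\log n$, which is strictly larger than $\nu$ whenever $R<h<n^3$.

For $(n,R,h)=(2,6,7)$, the two exponents, rounded up, are $2.778$ and $2.763$. These are the values in [9] and [6], but the smaller one now holds for every six-product formula with $\tau\le1$, whatever its error looks like. For $(2,5,6)$, the exponents are $2.737$ and $2.695$.

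### 2.4 The optimal rate

Replacing the exact $s\times s$ formula in Proposition 3 by an approximate one would in general introduce error even when $f$ is exact. We instead use the tensor $K$ as an entrywise mask. By (7), it leaves all correct terms untouched.

**Proposition 11.** *Let $n\ge m\ge2$. Every $(n,\tau)$-ABC with $\tau\le\sqrt n/250$ has an unbiased $m$-call scheme with*

$$\mathbb E\|\Phi Y-X\|^2\le\tau^2m^{-3/\omega_a+o(1)} .$$

*If only $\tau\le n^{3/2}/4$, the same bound holds with $O(m\log n)$ calls. The $o(1)$ term depends only on $m$, and the spectral norms of the maps are bounded in terms of $m$ alone.*

*Proof.* Take $\Psi$ from Proposition 5, so that $\Psi Y=X+E$ with $E$ normal and $\|E\|\le8\tau$. Fix $\nu>\omega_a$ and put $N=\lfloor m^{1/\nu}\rfloor\le n$. For large $m$, Proposition 9 gives $K\in\mathcal T_N$ of rank at most $m$ satisfying (7). For the remaining $m$, use $N=1$ and $K=1$.

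Extend $K$ periodically in all six indices to a tensor $\bar K\in\mathcal T_n$. It has rank at most $m$, equals 1 on the support of $X$, and satisfies

$$\|\bar K\|^2\le(2n/N)^6\cdot100N^3 .$$

Entrywise multiplication by a rank-one tensor is a restriction by diagonal maps. Entrywise multiplication by $\bar K$, written $\bar K\circ{}$, is therefore an $m$-call scheme, and the norms of its maps depend only on $K$.

Let $\Omega$ be a sandwich by three independent Haar orthogonal matrices, and define

$$\Phi Y=\bar K\circ(\Omega\Psi Y)=X+\bar K\circ(\Omega E).$$

This is unbiased, since $\mathbb E[\Omega E]=P_1P_2P_3E=0$.

Let $M$ be a traceless matrix and $O$ a Haar orthogonal matrix. The off-diagonal entries of $OMO^\top$ are identically distributed, so each has second moment at most $\|M\|^2/(n(n-1))$. Each diagonal entry has second moment $(\|M\|^2+\operatorname{tr}(M^2))/(n(n+2))$. Both quantities are at most $2\|M\|^2/n^2$.

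Since $E$ is traceless in each pair, we may take the tensor product of these inequalities. Every entry of $\Omega E$ thus has second moment at most $8\|E\|^2/n^6$. Hence

$$\mathbb E\|\Phi Y-X\|^2\le8\|E\|^2\|\bar K\|^2/n^6=O(\tau^2/N^3),$$

with an absolute constant. Let $\nu$ decrease to $\omega_a$ sufficiently slowly as $m$ grows. ∎

For the converse, we view a scheme as a formula for multiplying $n^2\times n^2$ matrices. Let $\|\Phi\|$ be the Frobenius norm of $\Phi$ as an $n^6\times n^6$ matrix. The rearrangement in (2) turns an $m$-call scheme into a tensor $\tilde\Phi\in\mathcal T_{n^2}$ of rank at most $m$. It has the same norm, and $\langle X_{n^2},\tilde\Phi\rangle=\langle X,\Phi X\rangle$. So (9) gives

$$\|\Phi\|^2\ge\langle X,\Phi X\rangle^2/g,\qquad g=m^{3/\omega_a}.\tag{10}$$

For an average, (10) holds with $g=m$, by a rank argument familiar from quantum encryption [2]. Up to ordering of indices, an average is $\sum_rc_r\,O_r\otimes O_r$ with orthogonal $n^3\times n^3$ matrices $O_r$. Its entries can be rearranged into $\sum_rc_r\operatorname{vec}(O_r)\operatorname{vec}(O_r)^\top$. This matrix has rank at most $m$ and trace $n^3\sum_rc_r=\langle X,\Phi X\rangle$. The claim follows from $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|^2$.

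**Proposition 12.** *Let $n$ be sufficiently large in terms of $m$, and let $1/n\le\tau\le n^{3/2}$. There is an $(n,\tau)$-ABC such that every $m$-call scheme whose maps have spectral norm at most $n^{1/4}$ satisfies*

$$\|\Phi Y-X\|^2\ge\tfrac19\,\tau^2m^{-3/\omega_a}.$$

*If the scheme is also an average, then $\|\Phi Y-X\|^2\ge\tau^2/(9m)$.*

*Proof.* Let $Y=X+\sigma G$, where $G$ has independent standard Gaussian entries and $\sigma=\tau/(2n^3)$. By Markov's inequality, $\|Y-X\|\le\tau$ with probability at least $3/4$.

Consider either class of schemes, with its value of $g$. Fix $\Phi$ in the class, and put $\varphi(G)=\|\Phi Y-X\|$ and $\theta=\langle X,\Phi X\rangle/n^3$. By (10),

$$\mathbb E\varphi^2=\|\Phi X-X\|^2+\sigma^2\|\Phi\|^2\ge(1-\theta)^2n^3+\frac{\theta^2\tau^2}{4g}\ge\frac{\tau^2}{8g}.$$

The function $\varphi$ is Lipschitz with constant $b=\sigma mn^{3/4}=\tau mn^{-9/4}/2$. A $b$-Lipschitz function of a standard Gaussian vector has variance at most $b^2$. It falls more than $t$ below its mean with probability at most $\exp(-t^2/(2b^2))$ [4, Theorems 3.20 and 5.6]. Therefore

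$$\varphi\ge\tau/\sqrt{8g}-b-\tau n^{-1/8}\tag{11}$$

except with probability at most $\exp(-2n^{17/4}/m^2)$.

A scheme has $3mn^4$ parameters. Choose a maximal $n^{-4}$-separated subset of the class, with distance the largest spectral norm of a difference of corresponding maps. By comparing volumes, it has at most

$$(1+2n^{17/4})^{3mn^4}=\exp(O(mn^4\log n))$$

elements. So (11) holds for all of them, in both classes, with probability $1-o(1)$.

Fix such an outcome with $\|Y-X\|\le\tau$. Then $\|Y\|\le2n^{3/2}$. Passing from any scheme to a nearest chosen one changes $\varphi$ by at most

$$3m\,n^{1/2}\,n^{-4}\,\|Y\|\le6m\tau/n .$$

Every scheme in the class thus has $\varphi\ge\tau(1/\sqrt{8g}-o(1))$, which exceeds $\tau/(3\sqrt g)$ for large $n$. ∎

Proposition 12 holds for every realization of a random scheme. For large $n$, the schemes of Proposition 11 meet its norm condition. So for fixed $\tau>0$ and $n\to\infty$, the best worst-case mean squared error in this class is $\tau^2m^{-3/\omega_a+o(1)}$.

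We finish with schemes chosen without knowledge of $f$, for which no norm condition is needed. Part (ii) shows that calibration cannot be omitted.

**Proposition 13.** *Let $\Phi$ be a random $m$-call scheme with $\Phi X=X$.*

*(i) Some normal $E\neq0$ has $\mathbb E\|\Phi E\|^2\ge(1-3m/n)\,m^{-3/\omega_a}\|E\|^2$.*

*(ii) Some nonzero $E\perp X$ has $\mathbb E\|\Phi E\|^2\ge(1/m-1/n^2)\|E\|^2$.*

*(iii) The least $m$ for which a deterministic scheme has $\Phi(X+E)=X$ for all $E\perp X$ is $\operatorname{rank}X_{n^2}=n^{2\omega+o(1)}$. An average with this property has $m\ge n^6$.*

*Proof.* Each row of $\Phi$ is a tensor of rank at most $m$. Fixing its indices outside pair $t$ gives a matrix $M$ of rank at most $m$, so $(\operatorname{tr}M)^2/n\le(m/n)\|M\|^2$; compare [15]. Hence $\|\Phi P_t\|^2\le(m/n)\|\Phi\|^2$, and

$$\|\Phi Q\|^2\ge(1-3m/n)\|\Phi\|^2 .$$

Now use (10) and average over an orthonormal basis of the normal tensors, which has fewer than $n^6$ elements. This proves (i).

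For (ii), split $X$ into $n^2$ tensors $X^{(p)}$ according to the value $p=(i,j)$ of the first argument. Then $E_p=X^{(p)}-X/n^2$ is orthogonal to $X$, and $\|E_p\|^2\le n$. The first argument unfolding of $\Phi X^{(p)}$ has rank at most $m$, so

$$\langle X,\Phi X^{(p)}\rangle^2\le mn\,\|\Phi X^{(p)}\|^2 .$$

The mean of $\Phi X^{(p)}$ over $p$ is $X/n^2$. Hence the mean of $\|\Phi X^{(p)}\|^2$ is at least $n/m$, and the mean of $\|\Phi E_p\|^2$ is at least $n/m-1/n$. Take expectations and choose the worst $p$.

The property in (iii) says that $\Phi$ is the orthogonal projection onto the line through $X$. Equivalently, $\tilde\Phi=X_{n^2}/n^3$. Representations of $\Phi$ with $m$ calls correspond to decompositions of $\tilde\Phi$ with $m$ terms, which gives the first claim. Since $\|\Phi\|=1$, the second follows from (10) with $g=m$. ∎

## 3 Conclusion

Repeated calls to an approximate bilinear formula can remove its error polynomially faster than averaging does. The root mean square error can be made to decay as $m^{-2/3+o(1)}$, and its optimal exponent is $3/(2\omega_a)\le3/4$. Within the classes of schemes considered here, any improvement on $2/3$ would give approximate matrix multiplication with exponent below $9/4$.

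We have not determined whether $\omega_a=\omega$. By Proposition 9, equality holds precisely when every ABC with $\tau^2<n^3-1$ satisfies $\omega\le3\log R/\log(n^3-\tau^2)$. We also leave open whether the norm condition in Proposition 12 can be dropped. Finally, our schemes cancel an error that is the same bilinear map in every call. Rounding errors are not of this form, and their interaction with the schemes remains to be studied.
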